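\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\F}{\mathcal{F}}
\newcommand{\CCD}{\mathcal{CCD}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Clearing with a Central CDS Debtor: Small Mixed-Binary Programs Need Almost One Binary Variable per Bank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A financial network with credit default swaps (CDSes) can have many clearing vectors, and a clearing authority has to choose among them. For networks with a \emph{central CDS debtor}, Ioannidis, de Keijzer and Ventre \cite{IKV} optimise any linear objective by a mixed-binary linear program with one binary variable per non-central bank. Their algorithm solves up to $2^{n-1}$ linear programs on a network of $n$ banks.

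We prove, without complexity assumptions, that this number of binary variables is asymptotically optimal, including its leading constant. For every $\varepsilon>0$ we construct sparse $n$-bank networks with a central CDS debtor, and consider programs whose constraints depend arbitrarily on the network but not on the objective. If such a program has fewer than $(1-\varepsilon)n$ binary variables and finds the optimum of every linear objective, then:
\begin{enumerate}
\item[$i$)] If it is linear, it has $2^{\Omega(n/\log^2 n)}$ inequalities.
\item[$ii$)] If it is semidefinite, it has size $2^{\Omega((n/\log n)^{1/13})}$.
\item[$iii$)] If it is linear and is allowed an additive error of $n^{-5}$ on objectives of unit $\ell_1$-norm, it still has $2^{\Omega(\sqrt{n/\log n})}$ inequalities.
\end{enumerate}
\end{abstract}

\section{Introduction}
How many yes-or-no decisions does it take to select the best way of clearing a financial market? Must a regulator's model decide separately whether each bank defaults, or could a better model leave most of this work to linear programming? These questions arise once banks trade credit default swaps. With simple debts alone there is a clearing vector that is best for all banks, and it can be computed efficiently \cite{EN}. With CDSes there can be many incomparable clearing vectors \cite{SSB}, and choosing a good one is \textsf{NP}-hard \cite{PW}.

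Ioannidis, de Keijzer and Ventre \cite{IKV} study networks in which one well-capitalised bank, the \emph{central CDS debtor}, writes all CDSes. They describe the clearing vectors of such a network by a mixed-binary linear program with $O(n)$ constraints, in which each other bank has a binary variable indicating default. The same constraints serve every linear objective. Fixing the binary variables in all possible ways gives an exponential-time algorithm. A program of polynomial size with $0.99n$ binary variables would therefore give an exponentially shorter enumeration.

Counting clearing vectors does not exclude such a program. For example, $m$ copies of a two-bank gadget from \cite{PW} have $2^m$ isolated clearing vectors, but their convex hull is a cube, and linear objectives can be optimised with no binary variables at all. The usual conditional arguments are also in doubt, since recent preprints report that the Exponential Time Hypothesis is false \cite{OAI,Cla}.

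\vspace{2mm}
\noindent{\bf Contribution.} We show unconditionally that no such program exists.

\begin{center}
\begin{minipage}[c]{0.95\textwidth}
\textbf{Main Theorem 1 (informal).} For every $\varepsilon>0$ there are $n$-bank networks with a central CDS debtor on which any mixed-binary linear program that is correct for all linear objectives has at least $(1-\varepsilon)n$ binary variables or $2^{\Omega(n/\log^2 n)}$ inequalities. For mixed-binary semidefinite programs the same holds with size $2^{\Omega((n/\log n)^{1/13})}$.
\end{minipage}
\end{center}

Our networks have almost $2^n$ extreme clearing vectors, on the logarithmic scale. If a program saves $\varepsilon n$ binary variables, then one of its linear programs is responsible for $2^{\Omega(\varepsilon n)}$ of them. We have no control over which ones, so we must make \emph{every} set of that size hard to describe. We arrange the banks in blocks, one for each vertex of an expander. A shattering argument finds many blocks that vary freely between two states each. We then expose a face on which these blocks behave as bits, and on which the products of neighbouring bits are affine functions of the recovery rates. This face projects onto a correlation polytope, for which lower bounds are known.

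The difficulty is that one bank can switch only one quantity on or off, whereas the state of a block must multiply many quantities. Copying the state would use several banks per bit and lose the leading constant. Our main tool is a \emph{multiplier block}. It has $b+O(J)$ banks and $2^{b-O(J^2\log b)}$ states, and it multiplies $J$ signals at once, to any desired precision, by a number that identifies its state. We label $b$ of its banks by primes and admit only default sets whose labels have prescribed power sums. These sums carry little information, and fixing them lets us cancel the dominant interference between the signals. The sum of the reciprocals of the labels still determines the default set, and it serves as the multiplier.

\begin{center}
\begin{minipage}[c]{0.95\textwidth}
\textbf{Main Theorem 2 (informal).} On the same networks, a mixed-binary linear program that has error at most $n^{-5}$ on all normalised linear objectives has at least $(1-\varepsilon)n$ binary variables or $2^{\Omega(\sqrt{n/\log n})}$ inequalities.
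\end{minipage}
\end{center}

\noindent\textbf{Significance of our results.} Together with the program of \cite{IKV}, our bounds show that the worst-case number of binary variables in a program of polynomial size is $(1-o(1))n$. They allow any number of continuous variables, arbitrary real coefficients and unlimited preprocessing of the network. The size bound for exact linear programs is optimal up to the factor $\log^2 n$ in the exponent (Proposition \ref{prop:upper}). The hard networks are simple: every non-central bank owes one debt and holds a bounded number of CDSes, and its data are bounded integers.

The results concern programs whose constraints are fixed before the objective is chosen, as in \cite{IKV}. They are not running-time bounds for arbitrary algorithms.

\vspace{2mm}
\noindent\textbf{Related Work.} The other main result of \cite{IKV} is an explicit \textsf{PPAD}-hardness constant for weak approximation. Dohn, Hansen and Klinkby \cite{DHK} improved it, and \v{C}ert\'ik \cite{Cer} determined the thresholds, about $0.2712$ in general and $0.1607$ with a central CDS debtor. We know of no earlier lower bound on programs for clearing with CDSes.

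Lower bounds on linear formulations go back to Yannakakis \cite{Yan} and Fiorini et al.\ \cite{FMPTW}. We use those of G\"o\"os, Jain and Watson \cite{GJW}, Lee, Raghavendra and Steurer \cite{LRS} and Braun et al.\ \cite{BFPS} as black boxes. The closest line of work, begun by Hildebrand, Weismantel and Zenklusen \cite{HWZ}, bounds the number of integer variables in small mixed-integer formulations. Cevallos, Weltge and Zenklusen \cite{CWZ} obtain $\Omega(n/\log n)$ for matchings and cuts, and Schade, Sinha and Weltge \cite{SSW} obtain $\Omega(n/\log^2 n)$ for stable sets and knapsack. These bounds cover unbounded integer variables, which ours do not, but they lose logarithmic factors. The midpoint argument of Lubin, Vielma and Zadik \cite{LVZ} applies to programs that describe a non-convex set exactly, a stronger requirement than having the right linear optima.

Several ingredients of our proof are classical: Natarajan's shattering lemma \cite{Nat}, the pigeonhole argument for equal power sums from the Prouhet--Tarry--Escott problem, and the neighbourliness of the moment curve.

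\section{Preliminaries}
{\bf Financial Networks.} A network $\F$ has a set $N$ of $n$ banks. Bank $i$ has external assets $e_i\ge0$. A debt contract obliges $i$ to pay $c_{i,j}$ to $j$. A CDS with reference bank $k$ obliges $i$ to pay $(1-r_k)c_{i,j}^k$ to $j$, where $i,j,k$ are distinct and $r_k\in[0,1]$ is the \emph{recovery rate} of $k$. The liabilities and assets under $r$ are
\[
l_{i,j}(r)=c_{i,j}+\sum_k(1-r_k)c_{i,j}^k,\qquad l_i(r)=\sum_j l_{i,j}(r),\qquad a_i(r)=e_i+\sum_j r_j\,l_{j,i}(r).
\]
The vector $r$ is \emph{clearing} if $r_i=\min\{1,a_i(r)/l_i(r)\}$ when $l_i(r)>0$, and $r_i=1$ otherwise. We write $\Sol(\F)$ for the set of clearing vectors. The network is \emph{non-degenerate} if each reference bank owes a debt, and each CDS debtor owes a debt or has positive external assets.

\begin{definition}[Central CDS debtor \cite{IKV}]
A bank $\CCD$ is a central CDS debtor if it is the debtor of all CDSes, owes no simple debt, and has external assets at least the sum of the CDS notionals.
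\end{definition}

With a central CDS debtor, $\Sol(\F)$ is a finite union of polytopes, so $P(\F)=\conv\Sol(\F)$ is a polytope.

\vspace{2mm}
\noindent{\bf Lifts.} A set has a \emph{linear lift} of size $s$ if it is an affine image of a polyhedron given by $s$ inequalities and any number of equations. It has a \emph{semidefinite lift} of size $s$ if it is an affine image of an affine slice of the cone of positive semidefinite $s\times s$ matrices. Such sets are convex. Neither size increases when we take an affine image or intersect with an affine subspace.

\begin{definition}[Formulation]\label{def:form}
A formulation of $\F$ with error $\eta\geq 0$ is a list of sets $P_1,\dots,P_T\subseteq\mathbb{R}^N$, called \emph{pieces}, such that every linear function $f$ attains a maximum on their union and
\[
\Bigl|\max_{p\in P_1\cup\dots\cup P_T}f(p)-\max_{r\in\Sol(\F)}f(r)\Bigr|\le\eta\|f\|_1 .
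\]
It is \emph{exact} if $\eta=0$. Its linear (semidefinite) size is the least $s$ such that every piece has a linear (semidefinite) lift of size at most $s$.
\end{definition}

Consider a mixed-binary program with $k$ binary variables, in which $r$ is an affine function of the variables. Fixing the binary variables gives at most $2^k$ pieces, none larger than the program. It therefore suffices to bound the number of pieces.

Distances are measured in the $\ell_\infty$-norm, and logarithms have base 2. By separation, every point of every piece is within distance $\eta$ of $P(\F)$. In an exact formulation, the pieces thus lie in $P(\F)$. They also cover its vertices, since each vertex is the unique maximiser of a linear function.

\section{A lower bound on the number of binary variables}
We first introduce the polytopes from which we reduce. We then show how a network simulates a system of complementarity conditions, and use this to build the multiplier block. Finally we connect the blocks along an expander and fix the parameters.

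\subsection{Correlation polytopes}
The correlation polytope of a graph $H$ is
\[
\COR(H)=\conv\Bigl\{\bigl((\beta_u)_{u\in V(H)},(\beta_u\beta_v)_{uv\in E(H)}\bigr):\beta\in\{0,1\}^{V(H)}\Bigr\}.
\]
We call its coordinates $\beta_u$ and $\beta_{uv}$. Passing to a minor of $H$ does not increase the size of lifts (see also \cite{AFHMS}). Indeed, a deletion is a projection, and contracting $uv$ is a projection of the face $\beta_u+\beta_v-2\beta_{uv}=0$. The face on which all $\beta_{uv}$ vanish projects onto the independent set polytope of $H$.

\begin{theorem}\label{thm:known}
The following bounds are known.
\begin{enumerate}
\item[(a)] \cite{GJW} There are graphs of bounded degree with at most $m$ vertices whose independent set polytopes need linear lifts of size $2^{\Omega(m/\log m)}$.
\item[(b)] \cite{LRS} Semidefinite lifts of $\COR(K_h)$ have size $2^{\Omega(h^{2/13})}$.
\item[(c)] \cite{BFPS} If a polyhedron contains $\COR(K_h)$ and satisfies $\sum_{u\in X}\beta_u-2\sum_{\{u,v\}\subseteq X}\beta_{uv}\le2$ for every vertex set $X$, then its linear lifts have size $2^{\Omega(h)}$.
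\end{enumerate}
\end{theorem}

We need two combinatorial lemmas. Both follow from standard arguments, given in Appendix \ref{apx}.

\begin{lemma}\label{lem:graph}
For every $\delta\in(0,1)$ there are $D$ and $\kappa>0$ such that, for all large $w$, one can construct in polynomial time a $D$-regular graph $G$ on $w$ vertices with the following property. For every set $U$ of at least $\delta w$ vertices, every graph with at most $\kappa w/\log w$ vertices and edges is a minor of $G[U]$.
\end{lemma}

Let $S$ and $V$ be finite sets. A set $A\subseteq S^V$ \emph{shatters} $U\subseteq V$ if there are pairs of distinct elements $\{\alpha_u,\alpha'_u\}\subseteq S$, for $u\in U$, such that the projection of $A$ to $U$ contains $\prod_{u\in U}\{\alpha_u,\alpha_u'\}$.

\begin{lemma}[after Natarajan \cite{Nat}]\label{lem:shatter}
If $|S|=M$, $|V|=w$ and $A\subseteq S^V$ has more than $2^wM^{2\delta w}$ elements, then $A$ shatters a set of size greater than $\delta w$.
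\end{lemma}

\subsection{From complementarity systems to networks}
A \emph{block system} has variables $x_i$, partitioned into blocks. Each variable has a \emph{slack} $\omega_i(x)$, an affine function with integer coefficients in which the variables of other blocks have non-negative coefficients. Some variables and some slacks are \emph{marked}. A \emph{solution} is a vector $x$ at which all marked quantities vanish and
\[
x_i\ge0,\qquad \omega_i(x)\ge0,\qquad x_i\,\omega_i(x)=0\qquad\text{for all }i.
\]
To impose an inequality $\omega\ge0$ we add a marked variable with slack $\omega$. To impose an equation we mark this slack too.

\begin{lemma}\label{lem:network}
Suppose that in every solution of a block system, the variables of each block sum to at most an integer $\Lambda\ge1$. Then there is a non-degenerate network $\F$ consisting of a central CDS debtor, one bank per variable and one further bank per block, with the following property. There are a number $L>0$ and an affine function $\Pi\ge0$ on $\Sol(\F)$ such that $x_i=L(1-r_i)$ defines a bijection from the clearing vectors with $\Pi(r)=0$ to the solutions.
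\end{lemma}
\begin{proof}
Add to each block $B$ a \emph{balancing} variable $x_B$ with marked slack $\omega_B=x_B+\sum_{i\in B}x_i-\Lambda$. Each solution extends uniquely. Let $\Gamma$ be an integer greater than the absolute values of all coefficients and constant terms of the original slacks. For $i\in B$, replace $\omega_i$ by $\omega_i+\Gamma\omega_B$. This does not change the solutions, because $\omega_B$ is marked. All slacks, including the balancing ones, now have the form
\[
\omega_i(x)=\sum_jC_{ij}x_j-q_i
\]
with integers $C_{ij}\ge0$, $C_{ii}\geq 1$ and $q_i\geq 1$.

Let $L=\max_iq_i$. Bank $i$ owes $LC_{ii}$ to $\CCD$ and has external assets $LC_{ii}-q_i\ge0$. For each $j\ne i$ with $C_{ij}>0$, it holds a CDS from $\CCD$ with reference bank $j$ and notional $LC_{ij}$. The external assets of $\CCD$ exceed the sum of these notionals by one, so $r_{\CCD}=1$. Substituting $x_i=L(1-r_i)$ gives
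\[
a_i(r)-r_il_i(r)=LC_{ii}-q_i+\sum_{j\ne i}C_{ij}x_j-(L-x_i)C_{ii}=\omega_i(x).
\]
The clearing condition for $i$ says exactly that $x_i$ and $\omega_i(x)$ are non-negative and that one of them is zero. These conditions also imply $r_i\ge0$, since $x_i>0$ gives $C_{ii}x_i\le q_i\le L$. Take $\Pi$ to be the sum of all marked quantities.
\end{proof}

\subsection{The multiplier block}
Let $G=(V,E)$ be a $D$-regular graph and put $J=D+3$. We place one block at each vertex.

\smallskip\noindent\textbf{The states.} Let $p_1<\dots<p_b$ be the first $b$ primes. For $\sigma\in\{0,1\}^b$ and any integer $j$, put
\[
m_j(\sigma)=\sum_{i=1}^b\sigma_i\,p_i^{\,j},\qquad t(\sigma)=m_{-1}(\sigma).
\]
The function $t$ is injective. To see this, multiply $t(\sigma)=t(\sigma')$ by $p_1\cdots p_b$ and reduce modulo $p_i$, which gives $\sigma_i=\sigma_i'$.

In contrast, $(m_0(\sigma),\dots,m_J(\sigma))$ takes at most $(1+bp_b^J)^{J+1}$ values. Let $(\mu_0,\dots,\mu_J)$ be a most frequent value. Let $S$ be the set of vectors attaining it, which we call \emph{states}, and let $M=|S|$. Since $p_b=O(b\log b)$,
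\begin{equation}\label{eq:M}
\log M\ge b-O(J^2\log b).
\end{equation}
We take $b$ large enough that $M\ge2$. Then $0\notin S$, so $1/p_b\le t(\sigma)\le b$ for every state.

\smallskip\noindent\textbf{The variables.} Put $K=4p_b^3$ and let $R>JK^2bp_b^J$ be an integer, which Claim \ref{cl:pair} will require to be larger still. A block has \emph{gates} $g_1,\dots,g_b$ and \emph{signals} $s_1,\dots,s_J$. With the constant $s_0=1$, define the affine functions
\[
\ell_i=\sum_{j=0}^J(Rp_i)^js_j\quad(1\le i\le b),\qquad
o_k=R^{-k}\Bigl(\sum_{i=1}^b p_i^{-k-1}g_i-\sum_{j=k+1}^JR^j\mu_{j-k-1}s_j\Bigr)\quad(0\le k\le J).
\]
We impose the following conditions on the block at $u$. Here $v_1,\dots,v_D$ are the neighbours of $u$, and $s_1^{v}$ is the first signal of the block at $v$.
\begin{align}
&g_i\in\{0,\ell_i\} &&(1\le i\le b),\label{eq:gate}\\
&1/K\le s_j\le K &&(1\le j\le J),\label{eq:range}\\
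&\textstyle\sum_{i}g_i=\sum_{j=0}^JR^j\mu_js_j,\label{eq:check}\\
&s_1=o_0,\quad s_2=o_1,\quad s_3=o_2,\label{eq:feedback}\\
&s_{3+j}=s_1^{v_j} &&(1\le j\le D).\label{eq:wire}
\end{align}
After clearing denominators, these conditions form a block system. The gate $g_i$ has slack $\ell_i-g_i$, which expresses \eqref{eq:gate} because $\ell_i>0$. The slack of $s_j$ is marked, and equals the right side minus the left side of its equation in \eqref{eq:feedback} or \eqref{eq:wire}. Variables of other blocks therefore occur only with positive coefficients. Conditions \eqref{eq:range} and \eqref{eq:check} take $2J+1$ marked variables. A block has $b+3J+1$ variables in total.

\begin{Claim}\label{cl:states}
The solutions correspond bijectively to $S^V$. In a block with state $\sigma$ we have $g_i=\sigma_i\ell_i$ and
\begin{equation}\label{eq:mult}
o_k=t(\sigma)\,s_k+\sum_{j=0}^{k-1}R^{j-k}\,m_{j-k-1}(\sigma)\,s_j\qquad(0\le k\le J).
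\end{equation}
In particular $s_1=t(\sigma)$, and $s_1,s_2,s_3,o_3$ depend only on $\sigma$.
\end{Claim}
\begin{proof}
Take a solution and a block. By \eqref{eq:gate} there is a unique $\sigma\in\{0,1\}^b$ with $g_i=\sigma_i\ell_i$. Condition \eqref{eq:check} becomes
\[
\sum_{j=0}^JR^js_j\bigl(m_j(\sigma)-\mu_j\bigr)=0.
\]
The differences $m_j(\sigma)-\mu_j$ are integers of absolute value at most $bp_b^J$. Suppose one is non-zero, and let $j$ be the largest such index. By \eqref{eq:range}, its term has absolute value at least $R^j/K$. The earlier terms total at most $JR^{j-1}Kbp_b^J<R^j/K$ in absolute value, a contradiction. Hence $\sigma\in S$.

Whenever $g_i=\sigma_i\ell_i$ for all $i$, we have
\[
\sum_ip_i^{-k-1}g_i=\sum_{j=0}^JR^j\,m_{j-k-1}(\sigma)\,s_j .
\]
If $\sigma\in S$, the terms with $j>k$ cancel in the definition of $o_k$, which proves \eqref{eq:mult}. Now \eqref{eq:feedback} reads
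\begin{equation}\label{eq:signals}
s_1=t(\sigma),\qquad s_2=t(\sigma)s_1+\frac{m_{-2}(\sigma)}{R},\qquad s_3=t(\sigma)s_2+\frac{m_{-2}(\sigma)s_1}{R}+\frac{m_{-3}(\sigma)}{R^2}.
\end{equation}
Together with \eqref{eq:wire}, this shows that the states determine the solution.

Conversely, choose any state for each block. Define the signals by \eqref{eq:signals} and \eqref{eq:wire}, and put $g_i=\sigma_i\ell_i$. All signals lie in $[p_b^{-3},4b^3]$, so \eqref{eq:range} holds. The computations above give \eqref{eq:check} and \eqref{eq:feedback}.
\end{proof}

By \eqref{eq:mult}, the block multiplies every signal by $t(\sigma)$, up to an error $O(1/R)$. The next claim draws exact conclusions from this.

\begin{Claim}\label{cl:pair}
Let $R$ be sufficiently large in terms of $b$ and $D$. For any distinct $\alpha,\alpha'\in S$ there are affine functions $\psi,\beta,\gamma_4,\dots,\gamma_J$ of the variables of a block such that the following hold in every solution.
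\begin{enumerate}
\item If the state of the block is neither $\alpha$ nor $\alpha'$, then $\psi>0$.
\item If the state is $\alpha$ or $\alpha'$, then $\psi=0$, the value of $\beta$ is $0$ or $1$ respectively, and $\gamma_k=\beta s_k$ for $4\le k\le J$.
\end{enumerate}
\end{Claim}
\begin{proof}
Put $\beta=(o_0-t(\alpha))/(t(\alpha')-t(\alpha))$. This is well defined and has the required values, because $o_0=t(\sigma)$ and $t$ is injective.

For $k\le3$, the value of $o_k$ depends only on the state $\sigma$ and on $R$, and tends to $t(\sigma)^{k+1}$ as $R\to\infty$. Expand the polynomial
\[
\phi(z)=(z-t(\alpha))^2(z-t(\alpha'))^2
\]
and replace $z^{k+1}$ by $o_k$ for $k=0,\dots,3$. This gives an affine function whose value $\psi_0(\sigma)$ tends to $\phi(t(\sigma))$. Put
\[
\psi=\psi_0-(1-\beta)\,\psi_0(\alpha)-\beta\,\psi_0(\alpha').
\]
Then $\psi$ vanishes at $\alpha$ and $\alpha'$. Since $\psi_0(\alpha)$ and $\psi_0(\alpha')$ tend to zero, at any other state $\psi$ tends to $\phi(t(\sigma))>0$. There are finitely many triples of states, so one value of $R$ works for all of them.

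We obtain $\gamma_k$ by induction on $k\ge4$. Consider only solutions in which the state is $\alpha$ or $\alpha'$. On these, every function of the state is an affine function of $\beta$. This applies to the terms with $j\le3$ in \eqref{eq:mult}, and to the coefficients of $s_4,\dots,s_k$. Hence
\[
o_k=\bigl(t(\alpha')-t(\alpha)\bigr)\,\beta s_k+\bigl(\text{an affine function of }\beta,\ s_4,\dots,s_k,\ \beta s_4,\dots,\beta s_{k-1}\bigr).
\]
Replace $\beta s_j$ by $\gamma_j$ for $j<k$ and solve for $\beta s_k$.
\end{proof}

\subsection{The lower bound}
\noindent\textbf{Specifying the parameters.} Fix $\varepsilon\in(0,1)$. Put $\delta=\varepsilon/8$, and take $D$ and $\kappa$ from Lemma \ref{lem:graph}. By \eqref{eq:M} we can choose $b$ so large that
\[
(1-2\delta)\log M-1\ge(1-\varepsilon/2)(b+3J+2).
\]
Then choose $R$ as in Claim \ref{cl:pair}. All these numbers depend only on $\varepsilon$, and from now on so may the constants in $O(\cdot)$ and $\Omega(\cdot)$. Put $w=\lfloor(n-1)/(b+3J+2)\rfloor$. For large $n$,
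\begin{equation}\label{eq:count}
2^{(1-\varepsilon)n}\le 2^{-w}M^{(1-2\delta)w}.
\end{equation}

\noindent\textbf{The network.} Take the graph $G$ on $w$ vertices from Lemma \ref{lem:graph}, and apply Lemma \ref{lem:network} to its system of multiplier blocks. By \eqref{eq:gate} and \eqref{eq:range} we may take $\Lambda=O(1)$. Bring the number of banks up to $n$ by adding banks that have external assets $1$ and owe $1$ to $\CCD$. Call the resulting network $\F_{n,\varepsilon}$.

This network is non-degenerate and can be constructed in polynomial time for fixed $\varepsilon$. Every slack has $O(1)$ non-zero coefficients, each of size $O(1)$. So every non-central bank owes one debt and holds $O(1)$ CDSes, and its notionals and external assets are integers of size $O(1)$.

For $\boldsymbol\sigma\in S^V$, let $r^{\boldsymbol\sigma}$ be the corresponding clearing vector. The face $\Pi=0$ of $P(\F_{n,\varepsilon})$ is the convex hull of these $M^w$ vectors. We regard the functions of Claim \ref{cl:pair} as affine functions of $r$.

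\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$ and let $n$ be sufficiently large. Every exact formulation of $\F_{n,\varepsilon}$ with fewer than $2^{(1-\varepsilon)n}$ pieces has linear size $2^{\Omega(n/\log^2n)}$ and semidefinite size $2^{\Omega((n/\log n)^{1/13})}$. In particular, these bounds hold for mixed-binary programs that have fewer than $(1-\varepsilon)n$ binary variables and attain the correct optimum for every linear objective.
\end{theorem}
\begin{proof}
Each $r^{\boldsymbol\sigma}$ is a vertex of $P(\F_{n,\varepsilon})$. Indeed, apply Claim \ref{cl:pair} at each $u\in V$, with $\alpha$ the state of $u$ in $\boldsymbol\sigma$ and any other state as $\alpha'$. Passing successively to the faces $\Pi=0$, $\sum_u\psi_u=0$ and $\sum_u\beta_u=0$ leaves only $r^{\boldsymbol\sigma}$.

The pieces therefore cover all $M^w$ of these vectors. By \eqref{eq:count}, there is a piece $P'$ for which $A=\{\boldsymbol\sigma:r^{\boldsymbol\sigma}\in P'\}$ has more than $2^wM^{2\delta w}$ elements. By Lemma \ref{lem:shatter}, $A$ shatters a set $U$ with $|U|>\delta w$. Let $\{\alpha_u,\alpha'_u\}$ be the pairs that witness this, and now let $\psi_u$, $\beta_u$ and $\gamma_{u,k}$ be the functions of Claim \ref{cl:pair} for these pairs.

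For each edge $uv$ of $G[U]$, fix an order of its ends. If $v$ is the $j$-th neighbour of $u$, define
\[
\beta_{uv}=\frac{\gamma_{u,3+j}-t(\alpha_v)\,\beta_u}{t(\alpha_v')-t(\alpha_v)} .
\]
Suppose the states of $u$ and $v$ belong to their pairs. By \eqref{eq:wire}, the signal $s_{3+j}$ of $u$ then equals $t(\alpha_v)+(t(\alpha'_v)-t(\alpha_v))\beta_v$, and so $\beta_{uv}=\beta_u\beta_v$.

Let $P''$ be the intersection of $P'$ with the affine subspace given by $\Pi=0$ and $\sum_{u\in U}\psi_u=0$. Since $P'\subseteq P(\F_{n,\varepsilon})$, every point of $P''$ is a convex combination of vectors $r^{\boldsymbol\sigma}$ whose states on $U$ belong to their pairs. The affine map with coordinates $\beta_u,\beta_{uv}$ thus sends $P''$ into $\COR(G[U])$. The image is convex, and it contains every vertex of $\COR(G[U])$ because $A$ shatters $U$. So the image equals $\COR(G[U])$.

By Lemma \ref{lem:graph}, a lift of $P'$ now gives a lift of $\COR(H)$, of no greater size, for every graph $H$ with at most $\kappa w/\log w$ vertices and edges. We have $w=\Theta(n)$. The linear bound follows from Theorem \ref{thm:known}(a) with $m=\Theta(n/\log n)$. The semidefinite bound follows from Theorem \ref{thm:known}(b) with $h=\Theta(\sqrt{n/\log n})$.
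\end{proof}

\noindent\textbf{Extension to other payment schemes.} In $\F_{n,\varepsilon}$ every bank that can default has a single creditor. As in the reduction of \cite{IKV}, the rule for dividing assets among creditors therefore plays no role.

\begin{corollary}
Theorem \ref{thm:main} holds under every payment scheme in which solvent banks pay in full and defaulting banks pay out all their assets.
\end{corollary}

\section{Inexact programs and large programs}
We now examine the two hypotheses that a modeller might relax. A small error does not make a short program possible. Exponential size does allow binary variables to be removed.

\subsection{Programs with a small error}
\begin{Claim}\label{cl:stable}
Every clearing vector $r$ of $\F_{n,\varepsilon}$ is within distance $O(\Pi(r))$ of some $r^{\boldsymbol\sigma}$.
\end{Claim}
\begin{proof}
Put $\xi=\Pi(r)$. Distances between clearing vectors are at most $1$, so we may assume that $\xi$ is below a small constant. All marked quantities lie in $[0,\xi]$. In particular the original slacks differ from the modified ones in Lemma \ref{lem:network} by at most $\Gamma\xi$. So in each block, $g_i=\sigma_i\ell_i+O(\xi)$ for some $\sigma\in\{0,1\}^b$, and \eqref{eq:range}--\eqref{eq:wire} hold up to $O(\xi)$.

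The inequality used to prove $\sigma\in S$ in Claim \ref{cl:states} is strict, so for small $\xi$ it still gives $\sigma\in S$. Then \eqref{eq:mult} and \eqref{eq:signals} hold up to $O(\xi)$. This determines, up to $O(\xi)$, first $s_1,s_2,s_3$ in every block, then the other signals, then the gates, and finally the balancing variables.
\end{proof}

\begin{theorem}\label{thm:approx}
Fix $\varepsilon\in(0,1)$ and let $n$ be sufficiently large. Every formulation of $\F_{n,\varepsilon}$ with error $\eta=n^{-5}$ and fewer than $2^{(1-\varepsilon)n}$ pieces has linear size $2^{\Omega(\sqrt{n/\log n})}$.
\end{theorem}
\begin{proof}
For an affine function $f$, let $\|f\|_1$ denote the norm of its linear part. Say that $f$ \emph{exposes} a non-empty set $Z\subseteq S^V$ if $\|f\|_1=O(n)$, $f(r^{\boldsymbol\sigma})=0$ for $\boldsymbol\sigma\in Z$, and $f(r^{\boldsymbol\sigma})\ge1$ for $\boldsymbol\sigma\notin Z$. Let $P_Z=\conv\{r^{\boldsymbol\sigma}:\boldsymbol\sigma\in Z\}$. For a clearing vector $r$ and the vector $r^{\boldsymbol\sigma}$ of Claim \ref{cl:stable},
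\[
\dist(r,P_Z)\le O(\Pi(r))+f(r^{\boldsymbol\sigma})\le f(r)+\lambda\Pi(r)=:\hat f(r)
\]
for a suitable $\lambda=O(n)$. By convexity this inequality holds on $P(\F_{n,\varepsilon})$. We have $\|\hat f\|_1=O(n^2)$, so every point $p$ of every piece satisfies
\begin{equation}\label{eq:sharp}
\dist(p,P_Z)\le\hat f(p)+O(n^2\eta).
\end{equation}

A singleton $\{\boldsymbol\sigma\}$ is exposed by $f=\sum_u(\beta_u+\nu\psi_u)$, with pairs as in the first paragraph of the proof of Theorem \ref{thm:main} and a large constant $\nu$. The minimum of $\hat f$ over clearing vectors is $0$. So some piece contains a point $p^{\boldsymbol\sigma}$ with $\hat f(p^{\boldsymbol\sigma})\le\eta\|\hat f\|_1$. By \eqref{eq:sharp}, this point is within $O(n^2\eta)$ of $r^{\boldsymbol\sigma}$.

As before, there is a piece $P'$ for which $A=\{\boldsymbol\sigma:p^{\boldsymbol\sigma}\in P'\}$ shatters a set $U$ with $|U|>\delta w$. Define $\psi_u,\beta_u,\beta_{uv}$ from the witnessing pairs. By Lemma \ref{lem:graph}, $G[U]$ has $h=\Theta(\sqrt{n/\log n})$ disjoint, connected and pairwise adjacent vertex sets, which we call branch sets. Let $Z$ consist of those $\boldsymbol\sigma$ whose states on $U$ belong to their pairs and for which $\beta$ is constant on each branch set. Then $Z$ is exposed by
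\[
f=\sum_{uv}(\beta_u+\beta_v-2\beta_{uv})+\nu\sum_{u\in U}\psi_u ,
\]
where the first sum runs over the edges inside branch sets. Indeed, an edge whose ends both have states in their pairs contributes $1$ if $\beta_u\neq\beta_v$, and $0$ otherwise. Any other edge contributes at least $-O(1)$. Since $G$ has bounded degree, a large constant $\nu$ outweighs these edges.

Intersect $P'$ with one inequality $\hat f\le O(n^4\eta)$, with the constant chosen so that all $p^{\boldsymbol\sigma}$ with $\boldsymbol\sigma\in A\cap Z$ remain. Apply the affine map that reads $\beta_u$ at one vertex of each branch set and $\beta_{uv}$ at one edge between each two branch sets. This map has Lipschitz constant $O(1)$ and sends $P_Z$ into $\COR(K_h)$. By \eqref{eq:sharp} and shattering, the image is within Hausdorff distance $\xi=O(n^4\eta)=O(1/n)$ of $\COR(K_h)$.

Take the Minkowski sum of the image with a cube of radius $\xi$, which adds $O(h^2)$ inequalities to the lift. The sum contains $\COR(K_h)$ and lies within distance $2\xi$ of it. The left side of each inequality in Theorem \ref{thm:known}(c) is at most $1$ on $\COR(K_h)$. On the sum it is therefore at most $1+2\xi h^2\le2$, for large $n$. Hence $P'$ needs a linear lift of size $2^{\Omega(h)}-O(h^2)$.
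\end{proof}

\subsection{Trading binary variables for inequalities}
A standard application of disjunctive programming shows that Theorem \ref{thm:main} leaves little room.

\begin{proposition}\label{prop:upper}
For every $n$-bank network with a central CDS debtor and every $0\le j\le n-1$, there is a mixed-binary linear program with $n-1-j$ binary variables and $O(n2^j)$ inequalities that is correct for all linear objectives.
\end{proposition}
\begin{proof}
In the program of \cite[Section 4.2]{IKV}, fix $j$ binary variables in all possible ways and relax the others to $[0,1]$. This gives $2^j$ polytopes with $O(n)$ inequalities each. By Balas's theorem \cite{Bal}, the convex hull of their union has a linear lift of size $O(n2^j)$. Require the relaxed variables to be binary again. Every clearing vector remains feasible. Conversely, a feasible point is a convex combination of points of the $2^j$ polytopes. These points share its values of the relaxed variables, since $0$ and $1$ are extreme in $[0,1]$. Their recovery rates are therefore clearing vectors.
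\end{proof}

\section{Discussion and Future work}
In the worst case, saving $\varepsilon n$ binary variables costs between $2^{\Omega(n/\log^2n)}$ and $O(n2^{\varepsilon n})$ inequalities. One logarithm comes from Theorem \ref{thm:known}(a) and the other from Lemma \ref{lem:graph}. We expect that neither is needed.

\begin{conjecture}
The linear size bound in Theorem \ref{thm:main} can be raised to $2^{\Omega(n)}$.
\end{conjecture}

Our bounds count pieces, so they also apply to integer variables with fewer than $2^{(1-\varepsilon)n}$ feasible joint values. Whether fewer variables suffice when they are unrestricted integers remains open. So does the running time of methods that adapt their search to the objective, and of finding just one clearing vector.

\appendix
\section{Omitted Proofs}\label{apx}
A graph on $m$ vertices is a \emph{$\frac12$-expander} if every set $X$ of at most $m/2$ vertices has at least $|X|/2$ neighbours outside $X$. We use the following result of Krivelevich and Nenadov (see \cite{Kri}) and of Chuzhoy and Nimavat \cite{CN}.

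\begin{theorem}\label{thm:minor}
For every $D$ there is $\kappa'>0$ such that every sufficiently large $\frac12$-expander with $m$ vertices and maximum degree at most $D$ contains, as a minor, every graph with at most $\kappa'm/\log m$ vertices and edges.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
Choose an even $D$ with $3/\sqrt D<\delta/10$. For all large $w$, one can construct in polynomial time a $D$-regular graph $G$ on $w$ vertices whose non-trivial eigenvalues have absolute value at most $3\sqrt D$ \cite{Alon}. By the expander mixing lemma, any two disjoint sets of at least $\delta w/10$ vertices are joined by an edge.

Let $|U|=m\ge\delta w$, and write $\partial X$ for the set of neighbours of $X$ in $U\setminus X$. If $X\subseteq U$ and $m/10\le|X|\le3m/5$, then fewer than $m/10$ vertices of $U$ lie outside $X\cup\partial X$. Hence $|\partial X|>3m/10\ge|X|/2$.

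Let $Y\subseteq U$ be a largest set, possibly empty, with $|Y|\le3m/5$ and $|\partial Y|\le|Y|/2$. By the previous paragraph, $|Y|<m/10$. Take a non-empty $X\subseteq U\setminus Y$ with $|X|\le m/2$. Then $|X\cup Y|\le3m/5$, so the choice of $Y$ gives
\[
\frac{|X|+|Y|}{2}<|\partial(X\cup Y)|\le|\partial X\setminus Y|+\frac{|Y|}{2}.
\]
Thus $G[U\setminus Y]$ is a $\frac12$-expander on at least $9\delta w/10$ vertices, and Theorem \ref{thm:minor} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shatter}]
We follow Pajor's proof of the Sauer--Shelah lemma. A \emph{box} of $A$ is a shattered set $U$, possibly empty, together with a choice of witnessing pairs. We show by induction on $w$ that $A$ has at least $|A|$ boxes. This is clear for $w=0$.

For $w>0$, split $A$ according to its last coordinate and delete that coordinate, obtaining sets $A_\alpha$ for $\alpha\in S$. Suppose a box belongs to exactly $j\ge1$ of these sets. Then it is a box of $A$, and it extends in $\binom j2$ ways to boxes of $A$ that use the last coordinate. Since $1+\binom j2\ge j$, the number of boxes of $A$ is at least $\sum_\alpha|A_\alpha|=|A|$.

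At most $2^wM^{2\delta w}$ boxes have $|U|\le\delta w$, which proves the lemma.
\end{proof}

\end{document}
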